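# Statistical Discrimination Can Survive Competitive Wages and Vanishing Search Frictions

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study steady states of a random search model in which two groups have the same exogenous skills, take the same hiring tests, and receive competitive wages. Skill is private, continuously distributed, and not learned on the job. In any limit with vanishing unemployment, each group is paid as if employers observed skill through some partition into intervals. Conversely, for an explicit class of test distributions, held fixed as the meeting rate grows, every pair of partitions arises. One group can be paid as under full information and the other as under no information, so the income gap can equal the whole value of information. In contrast, in a competitive wage version of the two-skill, two-sector model of Gu and Norman (2020), the gap is at most of the order of the square root of the unemployment rate.

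## 1 Introduction

*Statistical discrimination* has two classical explanations. In Arrow (1973), Coate and Loury (1993), and Moro and Norman (2004), groups face the same test but acquire different skills. In Phelps (1972) and Aigner and Cain (1977), groups have the same skills, but employers are assumed to have better information about one of them.

Gu and Norman (2020) propose an explanation that needs neither difference. Employers draw applicants from the pool of unemployed, and the composition of that pool depends on which offers workers turn down. Equally skilled groups can therefore be treated differently after taking the same test. Their model has fixed wages and slow search, which leaves a basic question open. Is this a source of inequality that competition and faster matching would remove?

We show that it need not be. In our model firms bid for each applicant after seeing a test result, and information is valuable because it improves the assignment of workers to tasks. With a continuum of skills, we characterize the outcomes that can arise as unemployment vanishes. They are exactly the outcomes of a Phelps model in which each group is observed through *its own partition of skills into intervals*. Moreover, a single distribution of tests supports all of these outcomes, with nothing changing along the way except the meeting rate. In particular, employers may learn everything about men and nothing about women, although the two groups are identical and take identical tests. The difference in information that Phelps assumes is then an equilibrium outcome.

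The mechanism is as follows. Suppose that the workers in some range of skills all wait until they pass a particular test. The weakest of them take longest to pass, so they accumulate in the pool. At that test, their large presence in the pool and their low pass rate cancel, and those hired are representative of the whole range. At the other tests that these workers are likely to pass, the two effects do not cancel, and the weakest dominate the successful applicants. Firms using those tests cannot afford an acceptable wage. Hence the tests that a group relies on become the only ones worth relying on, and different groups can settle on different tests.

The construction needs a varied supply of tests, some with very large likelihood ratios. We give an explicit sufficient condition, which can be met by changing the tests of an arbitrarily small share of firms in any market with bounded likelihood ratios. Some condition is needed, because with bounded likelihood ratios even the return to skill disappears with unemployment. The result also holds when firms choose their tests under free entry and keep a fixed share of output. A finite example with two tests has an income gap of 16 percent and unemployment below 2.5 percent.

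Gu and Norman expect that endogenous wages would leave their conclusions qualitatively unchanged. We examine this for their technology, in continuous time and without learning on the job. Discrimination does survive competitive wages. However, for every informative test the income gap is bounded by a constant times the square root of the unemployment rate, and this order is sharp. Their technology therefore cannot produce the persistence that we find.

We assume throughout that only the unemployed search, that wages are constant within a match, and that a test result is seen only in the meeting that produced it. We consider only steady states.

The idea that search behavior affects hiring through the pool of applicants is not ours. Besides Gu and Norman, see Lockwood (1991), Rosén (1997), and Cavounidis and Lang (2015). Mailath, Samuelson, and Shaked (2000) combine search with skill investments. The closest analysis of small frictions is Lauermann and Wolinsky (2016), who study information aggregation with two types. We borrow their insight that longer search by weak types can offset a favorable signal. Auster, Gottardi, and Wolthoff (2025) find multiple equilibria when meetings become easy in a model of simultaneous search with adverse selection. Echenique and Li (2022) derive unequal information about groups from costly attention and unequal investments, whereas here neither tests nor skills differ across groups. Our description of task assignment follows Chambers and Echenique (2021).

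## 2 The Baseline Model

We begin with one group. Time is continuous, and there is a unit mass of risk neutral workers. Each privately knows her skill $t\in[0,1]$. The skill distribution $F$ has a density bounded below by some $\delta>0$. We measure time so that jobs end at rate one. The discount rate is $\rho\ge0$, where $\rho=0$ means maximizing long run average income, and we write $\kappa=1+\rho$.

A firm assigns each new worker to a task and learns nothing further during the match. Task $(\alpha,\beta)$ yields flow output $\alpha+\beta t$, where $\beta>0$, and the set of tasks is compact. A worker with expected skill $x$ thus has expected output
$$v(x)=\max_{(\alpha,\beta)}\,(\alpha+\beta x).$$
The function $v$ is continuous, convex, and strictly increasing. The flow value of unemployment is $b<v(0)$.

An unemployed worker has meetings at rate $\mu$. There are countably many tests, and a meeting uses test $k$ with probability $p_k>0$. Test $k$ has finitely many ordered signals $\theta$, with probabilities $g_k(\theta\mid t)>0$. Higher signals are good news: $g_k(\theta'\mid t)/g_k(\theta\mid t)$ is strictly increasing in $t$ when $\theta'>\theta$. We call $\omega=(k,\theta)$ a *result*. It arrives at rate
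$$\nu_\omega(t)=\mu p_kg_k(\theta\mid t).$$
In each meeting two identical firms see the result and bid constant wages. The worker accepts the better bid or keeps searching.

## 3 Equilibria in the Baseline Model

### 3.1 Firms' Problem

Let $u(t)$ be the unemployment rate and $R(t)$ the reservation wage of type $t$. A wage $w$ is accepted by the types in $S(w)=\{t:R(t)\le w\}$. For a set $S$ of positive measure, the mean skill of applicants in $S$ with result $\omega$ is
$$\bar t_\omega(S)=\frac{\int_S t\,u(t)\nu_\omega(t)\,dF(t)}{\int_S u(t)\nu_\omega(t)\,dF(t)}.\tag{1}$$

A wage $w$ accepted by a positive measure of workers *breaks even* if $w=v(\bar t_\omega(S(w)))$, and is *profitable* if $w<v(\bar t_\omega(S(w)))$. A wage is *competitive* if it breaks even and no higher wage is profitable. Making no offer is competitive if no wage is profitable. This is the usual outcome of wage competition under adverse selection (Mas-Colell, Whinston, and Green, 1995, Section 13.B). A deviating firm knows exactly whom it would attract, so no result below depends on a choice of off-path beliefs.

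We allow randomization among competitive outcomes. The offer after $\omega$ is denoted by $W_\omega$, with $W_\omega=-\infty$ if there is none.

### 3.2 Workers' Optimization

The gain from taking a job at wage $w$ is $(w-R(t))/\kappa$. The reservation wage is therefore the unique solution to
$$\kappa\,(R(t)-b)=\sum_\omega\nu_\omega(t)\,\mathbb E\,(W_\omega-R(t))^+.\tag{2}$$
It lies in $[b,v(1)]$.

### 3.3 Steady State Conditions

Separations equal hires for type $t$ when
$$1-u(t)=u(t)\sum_\omega\nu_\omega(t)\Pr(W_\omega\ge R(t)).\tag{3}$$

**Definition 1.** An *equilibrium* is a triple $(u,R,W)$ such that (2) and (3) hold and each $W_\omega$ is competitive with probability one.

Let $U=\int u\,dF$ be the unemployment rate. Let $T$ and $Y$ be the skill and current income of a randomly drawn worker, with $Y=b$ if she is unemployed.

**Lemma 1.** *In any equilibrium $R$ is nondecreasing, and*
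$$\mathbb E\,|Y-R(T)|\le(1+\kappa)(v(1)-b)\,U,\qquad 0\le \mathbb E\,[Y-R(T)]\le\rho\,(v(1)-b)\,U.$$

All proofs are in the appendix. The lemma says that when unemployment is low, income is nearly a monotone function of skill.

## 4 Equilibrium Characterization

### 4.1 Frictionless Limits

A *monotone partition* $P$ divides $[0,1]$ into intervals, which may be single points. Let $\bar t_P(t)$ be the mean of $F$ on the element containing $t$, with $\bar t_P(t)=t$ if that element is a point. The *Phelps schedule*
$$y_P(t)=v(\bar t_P(t))$$
is the competitive wage in a static market where employers observe only the element of $P$. The finest partition gives $v(t)$, and the coarsest gives $v(\mathbb ET)$.

We say that equilibria *converge to* a schedule $y$ if $U\to0$ and $\mathbb E\,|Y-y(T)|\to0$. In all such limits $F$, $v$, $b$, and $\rho$ are fixed.

**Proposition 1.** *Every sequence of equilibria with $U\to0$ has a subsequence that converges to $y_P$ for some monotone partition $P$. The meeting rate and the tests may vary arbitrarily along the sequence.*

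Which partitions occur depends on the tests. Say that a test has *likelihood ratios bounded by $K$* if $g_k(\theta\mid t)\le Kg_k(\theta\mid t')$ for all $\theta,t,t'$.

**Lemma 2.** *If all tests along the sequence have likelihood ratios bounded by the same $K$, the limit in Proposition 1 is the constant $v(\mathbb ET)$.*

Any frictionless limit that rewards skill thus requires unbounded likelihood ratios.

### 4.2 Rich Markets

We now describe a family of pass/fail tests indexed by a *bar* $a$ and a *level* $n=1,2,\dots$. Let $D_n$ be the set of multiples of $2^{-i}$ in $[0,1)$, where $2^i$ is the largest power of two not exceeding $n^{1/4}$. These sets increase to the dyadic rationals in $[0,1)$, and distinct points of $D_n$ are at least $n^{-1/4}$ apart. For $a\in D_n$, define
$$q_{a,n}(t)=\begin{cases}\exp(-n^2)&\text{if }t<a,\\ \exp(-n^2+4n)&\text{if }a\le t<a+1/n,\\ \exp\big(-n^2+4n+(1-a)n^{3/2}\big)&\text{if }t\ge a+1/n.\end{cases}\tag{4}$$
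The three steps correspond to workers who are below the bar, barely above it, and safely above it.

**Definition 2.** A distribution of tests is *rich* if there is a constant $K$ such that:

1. for each $n$ and $a\in D_n$, it includes a pass/fail test $k=(a,n)$ with $q_{a,n}(t)/K\le p_kg_k(\text{pass}\mid t)\le Kq_{a,n}(t)$ for all $t$;
2. every other test has likelihood ratios bounded by $K$.

The definition does not involve $\mu$, $F$, $v$, $b$, or $\rho$, and it restricts pass rates only up to a constant factor. For an example, start from any distribution of tests with uniformly bounded likelihood ratios. Give a share $\varepsilon>0$ of meetings to the tests $(a,n)$, in proportion to the summable weights $q_{a,n}(1)$. Let their pass probabilities be $(1+t)q_{a,n}(t)/(4q_{a,n}(1))$. The new distribution is rich however small $\varepsilon$ is.

**Proposition 2.** *Fix a rich distribution of tests. For every monotone partition $P$ there are equilibria, one for each sufficiently large $\mu$, that converge to $y_P$ as $\mu\to\infty$.*

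To see the idea, take a finite partition and call its elements *classes*. A class with lower endpoint $c$ waits for a pass at test $(c,n)$. The level $n$ is chosen so that members of the class pass quickly, while lower classes almost never pass and do not find it worth waiting. The unemployment rate of each member is nearly the reciprocal of her pass rate. By (1), the wage is then close to $v$ evaluated at the class mean.

Meanwhile, the thin layer $[c,c+1/n)$ makes up almost all of the class's unemployed. A test with a lower bar does not screen this layer out. A test with a higher bar, or with the same bar and a lower level, screens it out too weakly. A test with the same bar and a higher level lets part of it through at the top rate. In each case a successful applicant from the class has expected skill close to $c$, which is too low to support an acceptable offer. Tests at much higher levels may escape this argument, but they are passed too rarely to affect the pool.

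## 5 The Model with Observable Group Characteristics

Each worker now belongs to a group $j\in\{f,m\}$ with population share $\lambda^j>0$. Firms observe the group. Both groups have the same skill distribution, preferences, meeting rate, and tests. Since firms can condition their bids on the group, an equilibrium is a pair of baseline equilibria for the same $\mu$ and the same tests. Section 6.2 adds entry, which links the groups.

Let $I^j$ be the mean income of group $j$, counting $b$ for the unemployed. The *value of information* is
$$V=\mathbb E\,v(T)-v(\mathbb ET).$$
It is strictly positive unless $v$ is affine.

## 6 Equilibria with Discrimination

**Theorem.** *Consider two identical groups in the model of Section 2.*

1. *For any tests and meeting rates, every sequence of equilibria in which both unemployment rates vanish has a subsequence along which the groups converge to Phelps schedules $y_{P^f}$ and $y_{P^m}$. In particular, $\limsup|I^m-I^f|\le V$.*
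2. *Fix a rich distribution of tests. For every pair of monotone partitions $(P^f,P^m)$ there are equilibria, one for each sufficiently large $\mu$, in which the groups converge to $y_{P^f}$ and $y_{P^m}$ as $\mu\to\infty$. Every number in $[-V,V]$ is the limit of $I^m-I^f$ along some such family.*

The gap $V$ is obtained when a man with skill $t$ earns $v(t)$ and every woman earns $v(\mathbb ET)$. Both groups are fully employed in the limit, firms have correct beliefs, and no firm can gain by bidding more for women. Women earn less because the market does not identify which of them should do which task.

Richness does not depend on $F$, so Proposition 2 also applies to groups with different skill distributions. When $V>0$, the group that earns less can therefore be slightly more skilled.

### 6.1 Numerical Example of Discrimination

The rates in (4) are chosen to handle all partitions at once, and they require very large meeting rates. A particular gap needs much less. Definition 1 applies equally to three equally likely skills, $0$, $1/2$, and $1$. Let $b=\rho=0$ and $v(x)=\max\{10+2x,\;3+16x\}$. An easy test is met at rate 1000 and has pass probabilities $(0.02,0.90,0.95)$. A hard test is met at rate 50 and has pass probabilities $(0.02,0.40,0.80)$. If jobs last five years, this is about four meetings a week.

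Suppose that women are hired only after passing the easy test. Men with skill $1/2$ or $1$ are hired only after passing the hard test, and men with skill $0$ are hired at every meeting. Then
$$u^f=\left(\tfrac1{21},\tfrac1{901},\tfrac1{951}\right),\qquad u^m=\left(\tfrac1{1051},\tfrac1{21},\tfrac1{41}\right).$$
The table gives expected output when all three types accept.

| Result | Arrival rates | Women | Men |
|---|---|---|---|
| Pass easy | 20, 900, 950 | **11.126** | 13.804 |
| Fail easy | 980, 100, 50 | 10.005 | 11.332 |
| Pass hard | 1, 20, 40 | 10.950 | **15.042** |
| Fail hard | 49, 30, 10 | 10.023 | 11.918 |

The bold entries are wages, and men are offered 10 after every other result. By (2),
$$R^f=(10.596,\;11.114,\;11.115),\qquad R^m=(9.995,\;14.326,\;14.675).$$
Each entry not in bold is below the reservation wages of the group's two higher types, and the lowest type alone produces 10. So no deviation is profitable, and this is an equilibrium. Mean income is 10.94 for women and 13.00 for men. The unemployment rates are 1.7 and 2.4 percent.

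### 6.2 Equilibrium Entry

One might expect firms to drop tests that lead to few hires and to look for better ones. To give them a reason to care, suppose that they keep a share $1-\gamma\in(0,1)$ of expected output. Formally, we replace $v$ by $\gamma v$ in the wage rule of Section 3.1 and assume $0\le b<\gamma v(0)$. This sharing rule is a reduced form.

A vacancy, which is what a worker meets, has a fixed flow cost and selects one test from a menu. It uses that test for both groups. As in Gu and Norman, the workers' meeting rate is given, and the number of vacancies adjusts until their value is zero. The frequencies $p_k$ are now endogenous. In an *equilibrium with entry*, every test in use must maximize expected profit per meeting over the menu. Unused tests are evaluated by the same wage rule, which is well defined because $p_k$ cancels in (1). Call the menu *rich* if it satisfies Definition 2 with the factor $p_k$ omitted.

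**Proposition 3.** *Fix a rich menu. For every pair of monotone partitions there are equilibria with entry, one for each sufficiently large $\mu$, in which the groups converge to $\gamma y_{P^f}$ and $\gamma y_{P^m}$ as $\mu\to\infty$. Each of these equilibria uses finitely many tests.*

## 7 Discussion: Two Skills and Two Sectors

We now turn to the technology of Gu and Norman, keeping continuous time, competitive wages, and no learning on the job. A share $\psi\in(0,1)$ of each group is qualified. Low tech firms are met at rate $M$, produce $y_l$ with any worker, and pay $y_l$. High tech firms produce $y_h$ with a qualified worker and nothing otherwise, where $0\le b<y_l<y_h$.

High tech firms are met at an arbitrary rate and use a test whose signal may be discrete or continuous. We identify the signal with its likelihood ratio $\ell\in(0,\infty)$ and assume that the test is *informative*, meaning that $\ell$ is not almost surely one. If the odds of being qualified in a group's pool are $z$, the wage that breaks even when both types accept is
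$$w(\ell)=y_h\frac{z\ell}{1+z\ell}.$$
This wage is offered if it is at least the reservation wage of the qualified. Otherwise there is no hire, since only workers who produce nothing could be attracted. Workers who are indifferent about low tech jobs may randomize. Reservation wages and unemployment are determined as in (2) and (3).

**Proposition 4.** *In every equilibrium of this economy,*
$$|I^m-I^f|\le3y_h\sqrt{\kappa U},$$
*where $U$ is the larger of the two groups' unemployment rates. The order is sharp: for fixed $b,y_l,y_h,\rho$, one can vary $\psi$, the test, and the meeting rates so that $U\to0$ while $(I^m-I^f)/\sqrt U$ has a positive limit.*

The bound holds for all meeting rates, however they are determined. A large gap would require unqualified men to give up on high tech jobs that qualified men find quickly. This needs a test with large likelihood ratios. Low tech jobs are equally available to both types, so they cannot degrade the women's pool enough to offset such a test, unless qualified workers are scarce. If they are scarce, little income is at stake.

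## 8 Conclusion

Wage competition and fast search do not by themselves equalize the incomes of identical groups. With a continuum of skills and a rich supply of tests, each group can be paid according to any monotone partition of skills, and no other limit with vanishing unemployment is possible. Richness is a sufficient condition, and we have not characterized all test distributions for which a gap persists. Nor have we studied which steady state is reached from a given history.

## Appendix A: Omitted Proofs

### A.1 Proof of Lemma 1

Fix a test and signals $\theta<\theta'$. If a wage breaks even after $\theta$, it is profitable after $\theta'$, because the likelihood ratio is strictly increasing and $F$ is atomless. Every competitive outcome after $\theta'$ is therefore at least as high as every competitive outcome after $\theta$. So $\mathbb E(W_{(k,\theta)}-x)^+$ is nondecreasing in $\theta$ for each $x$. Higher types draw stochastically higher signals. Hence the right side of (2), at a fixed reservation wage, is nondecreasing in $t$, and so is $R$.

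An unemployed worker of type $t$ earns $R(t)-b$ less than her reservation wage. Since jobs end at rate one, employment stocks equal hiring flows. The excess of wages over $R(t)$, per worker of type $t$, is thus
$$u(t)\sum_\omega\nu_\omega(t)\,\mathbb E(W_\omega-R(t))^+=\kappa u(t)(R(t)-b).$$
It follows that $\mathbb E|Y-R(T)|=(1+\kappa)\int u\,(R-b)\,dF$ and $\mathbb E[Y-R(T)]=\rho\int u\,(R-b)\,dF$. ∎

### A.2 Proof of Proposition 1

By Lemma 1 and Helly's selection theorem, the reservation wages converge pointwise along a subsequence to a nondecreasing function $y$, and $\mathbb E|Y-y(T)|\to0$. Wages lie in $[v(0),v(1)]$, so the same is true of $y(T)$ almost surely.

Extend $v^{-1}$ to $[b,v(1)]$ by setting it to zero below $v(0)$. Every wage breaks even, so the workers employed at wage $w$ have mean skill $v^{-1}(w)$. For any continuous $h$ on $[b,v(1)]$, this gives
$$\big|\mathbb E\,[h(Y)(T-v^{-1}(Y))]\big|\le U\max|h|.$$
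In the limit, $\mathbb E[h(y(T))(T-v^{-1}(y(T)))]=0$ for all such $h$. Hence $v^{-1}(y(T))=\mathbb E[T\mid y(T)]$. The level sets of $y$ form a monotone partition $P$, and this conditional expectation is $\bar t_P(T)$. So $y=y_P$ almost everywhere. ∎

### A.3 Proof of Lemma 2

By (3), type $t$ receives offers of at least $R(t)$ at rate $(1-u(t))/u(t)$. Type $0$ receives them at least $1/K$ times as often. Equation (2) for type $0$ gives
$$(1-u(t))(R(t)-R(0))\le\kappa K(v(1)-b)\,u(t).$$
Hence $\mathbb E[R(T)-R(0)]\le(1+\kappa K)(v(1)-b)U\to0$. The limit is a constant Phelps schedule, which must equal $v(\mathbb ET)$. ∎

### A.4 Proof of Proposition 2

In Steps 1–4, $P$ has finitely many classes $C=[c,c^+)$ with dyadic endpoints, and the top class includes $1$. Let $\bar t_C$ be the mean of $F$ on $C$. Given $\mu$, define $n$ by
$$n^2-3n\le\log\mu<(n+1)^2-3(n+1),$$
so that $\log\mu<n^2-n$. Take $\mu$ large enough that $c\in D_n$ and $c+1/n<c^+$ for every class. We divide results into three kinds:

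- The *open* result $\omega_C$ of class $C$ is a pass at test $(c,n)$.
- A *rare* result is a pass at a test $(a,l)$ with $l>n+2\sqrt n$.
- All other results are *closed*.

By (4),
$$\nu_{\omega_C}(t)\ge e^n/K\ \text{ for }t\in C,\qquad \nu_{\omega_C}(t)\le Ke^{-n}\ \text{ for }t<c.\tag{5}$$
If $l>n+2\sqrt n$, then $n<l-\sqrt l$, so $\log\mu<l^2-2l^{3/2}+l$. For large $n$ it follows that
$$\sum_{\omega\text{ rare}}\nu_\omega(t)\le K\sum_{l>n}l^{1/4}\exp(5l-l^{3/2})\le e^{-n}.\tag{6}$$

**Step 1: The candidate.** A *plan* assigns to each result a cutoff $\tau_\omega\in[0,1]$, meaning that types below the cutoff are hired. We set $\tau_{\omega_C}=c^+$ at open results and $\tau_\omega=0$ at closed results. At each rare result the cutoff is drawn from a lottery $\sigma_\omega$. Given $\sigma=(\sigma_\omega)$, define
$$u(t)=\Big(1+\sum_\omega\nu_\omega(t)\Pr(\tau_\omega>t)\Big)^{-1},\qquad w_\omega(s)=v\big(\bar t_\omega([0,s])\big),$$
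with $w_\omega(0)=v(0)$. Each $w_\omega$ is continuous and strictly increasing. Define $R$ by (2), using the offers $w_\omega(\tau_\omega)$ at open and rare results and no offer at closed results. Only passes carry offers, so $R$ is nondecreasing.

Call a cutoff $\tau$ *consistent* at $\omega$ if
$$R(t)\le w_\omega(\tau)\ \text{ for all }t<\tau,\qquad w_\omega(s)\le R(s)\ \text{ for all }s>\tau.\tag{7}$$
If $\tau>0$ is consistent, types below $\tau$ accept $w_\omega(\tau)$. Types $s>\tau$ reject it, since $R(s)\ge w_\omega(s)>w_\omega(\tau)$. So this wage breaks even. A higher wage $w'$ attracts an interval with upper endpoint $s\ge\tau$. If $s=\tau$, it makes a loss. If $s>\tau$, then $w'\ge R(s-)\ge w_\omega(s)$, so it is not profitable. Thus $w_\omega(\tau)$ is competitive. By the same argument, making no offer is competitive if $\tau=0$ is consistent.

We choose $\sigma$ so that all rare cutoffs are consistent. We use the theorem of Fan (1952) and Glicksberg (1952): a correspondence from a nonempty compact convex subset of a locally convex Hausdorff space to itself has a fixed point if it has a closed graph and nonempty convex values.

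The set of profiles $\sigma$ is convex, compact, and metrizable in the product of the weak topologies. A consistent cutoff always exists, namely $\sup\{s:w_\omega(s)>R(s)\}$, or zero if this set is empty. Suppose that $\sigma^i\to\sigma$. Then $u^i(t)\to u(t)$ outside a countable set, by dominated convergence, since $\sum_\omega\nu_\omega(t)=\mu$. Hence $w^i_\omega\to w_\omega$ pointwise. The convergence is uniform, because the functions are monotone and the limit is continuous. The right side of (2) therefore converges at each fixed reservation wage, which gives $R^i(t)\to R(t)$ for every $t$.

It follows that (7) is a closed condition on $(\sigma,\tau)$. The correspondence that maps $\sigma$ to all profiles supported on consistent cutoffs thus has a closed graph and nonempty convex values. We take a fixed point. It remains to verify (7) at open and closed results.

**Step 2: Wages and reservation wages.** By (5) and (6), type $t\in C$ is hired at rate $\nu_{\omega_C}(t)+O(e^{-n})$. Here and in Step 3 we disregard the single type $t=1$ in statements about $u$. Uniformly on $C$,
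$$u(t)\le Ke^{-n},\qquad u(t)\nu_{\omega_C}(t)\to1.\tag{8}$$
Below $c$, the product $u\nu_{\omega_C}$ tends uniformly to zero. So (1) gives
$$w_C:=w_{\omega_C}(c^+)\to v(\bar t_C).$$
For large $\mu$ these wages are strictly increasing across classes.

Fix $t\in C$. At the trial reservation wage $w_C$, only rare results and open results of higher classes contribute to the right side of (2). That side is $O(e^{-n})$, while the left side is at least $\kappa(v(0)-b)>0$. At the trial value $w_C-\varepsilon$, for any fixed $\varepsilon>0$, the right side is at least $\varepsilon e^n/K$ and the left side is bounded. Therefore
$$R<w_C\text{ on }C\text{ for large }\mu,\qquad R\to v(\bar t_C)\text{ uniformly on }C.\tag{9}$$
In particular $R>v(0)$, so the offer $v(0)$ attached to a zero cutoff is equivalent to no offer.

**Step 3: Other results select the bottom of the class.** We claim that
$$\bar t_\omega(C)\to c\quad\text{uniformly over results }\omega\ne\omega_C\text{ that are not rare.}\tag{10}$$
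Let $B=[c,c+1/n)$ and $\Lambda=\exp((1-c)n^{3/2})$. By (4) and (8), for large $\mu$,
$$u(t')/u(t)\le2K^2/\Lambda\qquad\text{for }t\in B,\ t'\in C\setminus B.$$
We will find an interval $B'\subseteq B$ of length at least $1/(n(n+1))$ such that
$$\nu_\omega(t')/\nu_\omega(t)\le K^2\Lambda e^{-(1-c)\sqrt n}\qquad\text{for }t\in B',\ t'\in C\setminus B.\tag{11}$$
In (1), the weight of $C\setminus B$ relative to that of $B'$ is then at most
$$2K^4\delta^{-1}n(n+1)e^{-(1-c)\sqrt n}\to0,$$
which proves (10).

We take $B'=B$ except in case (d) below. For a fail at a test $(a,l)$, the ratio in (11) is at most one. For a test outside the family, it is at most $K$. There are finitely many tests $(a,l)$ with $c\notin D_l$, and their ratios are bounded independently of $\mu$. In all these cases (11) holds for large $n$. There remain passes at tests $(a,l)$ with $a,c\in D_l$ and $l\le n+2\sqrt n$.

(a) If $a<c$, then $c-a\ge l^{-1/4}\ge1/l$. So $q_{a,l}$ is constant on $C$, and the ratio is at most $K^2$.

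(b) If $a>c$, then $a-c\ge(2n)^{-1/4}$. The ratio is at most $K^2\exp(4l+(1-a)l^{3/2})$. Since $l^{3/2}\le n^{3/2}+O(n)$, the exponent is at most $\log\Lambda-2^{-1/4}n^{5/4}+O(n)$. This gives (11) for large $n$.

(c) If $a=c$ and $l<n$, only the upper two steps of (4) occur on $C$. The ratio is at most $K^2\exp((1-c)(n-1)^{3/2})$, and $(n-1)^{3/2}\le n^{3/2}-\sqrt n$.

(d) If $a=c$ and $l>n$, take $B'=[c+1/(n+1),\,c+1/n)$. There $q_{c,l}$ is at its maximum, so the ratio is at most $K^2$.

**Step 4: Verification.** Let $s\in C$ with $s>0$, and let $\omega\ne\omega_C$ be a result that is not rare. We have
$$\bar t_\omega([0,s])\le\bar t_\omega([0,c^+])\le\bar t_\omega(C).$$
Since $v(c)<v(\bar t_C)$, (9) and (10) give some $\eta>0$ such that, for all large $\mu$ and all such $C$, $s$, and $\omega$,
$$w_\omega(s)\le R(s)-\eta.\tag{12}$$
So the zero cutoff is consistent at every closed result. At $\omega_C$, the second condition in (7) follows from (12) applied to the higher classes. The first follows from (9) and the ordering of the wages $w_C$.

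The plan can differ from the acceptance rule in (3) only at atoms of the cutoff distributions. Redefining $u$ by (3) on this countable set changes no wage. We have an equilibrium, and by (8), (9), and Lemma 1 these equilibria converge to $y_P$.

**Step 5: General partitions.** For an arbitrary monotone partition $P$, let $Z$ be $[0,1]$ with the open intervals spanned by the nondegenerate elements removed. Let $P_i$ be the finite partition cut at those multiples of $2^{-i}$ that lie within $2^{-i}$ of $Z$.

If $t$ lies in a removed interval, the endpoints of its class in $P_i$ converge to the endpoints of that interval. Apart from countably many points, every other $t$ is approached by $Z$ from both sides, so its class shrinks to $t$. Hence $y_{P_i}\to y_P$ almost everywhere and in $L^1(F)$.

Choose $\mu_i\uparrow\infty$ such that, for all $\mu\ge\mu_i$, the equilibrium for $P_i$ exists and has $U+\mathbb E|Y-y_{P_i}(T)|\le1/i$. Use this equilibrium when $\mu_i\le\mu<\mu_{i+1}$. ∎

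### A.5 Proof of the Theorem

For part 1, apply Proposition 1 to each group in turn. By Jensen's inequality, every Phelps schedule has its mean in $[v(\mathbb ET),\mathbb Ev(T)]$. The argument applies to every subsequence, which gives the bound on the limit superior.

For part 2, apply Proposition 2 to each group. Consider the partition that pools $[0,\tau)$ and separates all other types. Its mean income is continuous in $\tau$ and runs from $\mathbb Ev(T)$ to $v(\mathbb ET)$. Pairs of such partitions give every gap in $[-V,V]$. ∎

### A.6 Proof of Proposition 3

By Step 5 of A.4, it suffices to consider finite dyadic partitions. Let $\mathcal C$ be the set of lower endpoints of classes of either group. For $c\in\mathcal C$, let $o_c>0$ be the sum of $\lambda^jF(C)v(\bar t_C)$ over the groups $j$ that have a class $C$ starting at $c$. Put $\varepsilon=\min_c o_c/(2\sum_{c'}o_{c'})$.

Choose $n$ as in A.4. Let $p$ be any distribution on the tests $(c,n)$, $c\in\mathcal C$, with all $p_c\ge\varepsilon$. Steps 2–4 apply to each group, uniformly in $p$, with $\gamma v$ in place of $v$ and $K/\varepsilon$ in place of $K$. No rare results arrive, so the plan is deterministic, and unemployment and wages are continuous in $p$.

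Let $O_c(p)$ be the total output of workers hired through test $(c,n)$. It is continuous in $p$ and, by (8), converges uniformly to $o_c$. For large $\mu$, the map $p\mapsto O(p)/\sum_cO_c(p)$ therefore sends the distributions with all $p_c\ge\varepsilon$ into themselves. By Brouwer's theorem it has a fixed point.

Let $\bar U$ be aggregate unemployment. Test $(c,n)$ has a flow $\mu\bar Up_c$ of meetings, so at the fixed point its profit per meeting is
$$\frac{(1-\gamma)\,O_c}{\kappa\mu\bar Up_c}=\frac{(1-\gamma)\sum_{c'}O_{c'}}{\kappa\mu\bar U}.\tag{13}$$
This is positive and the same for all tests in use.

Steps 3 and 4 use only likelihood ratios for results other than $\omega_C$, so (12) also holds at unused tests. It rules out any hire after a result that is not rare. By the calculation in (6), a rare result has probability at most $e^{-n}/\mu$ in a meeting that uses its test. An unused test thus earns at most $(1-\gamma)v(1)e^{-n}/(\kappa\mu)$ per meeting, which is below (13) for large $\mu$. Finally, choose the mass of vacancies so that their total flow cost is $(1-\gamma)\sum_cO_c/\kappa$. Each vacancy then has value zero. ∎

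### A.7 Proof of Proposition 4

Normalize $y_h=1$, and use subscripts $q$ and $u$ for qualified and unqualified workers. Let $\nu_q$ and $\nu_u$ be the arrival measures of high tech signals. They have the same total mass, and $d\nu_q=\ell\,d\nu_u$. Let $E^j$ be the set of signals at which group $j$ is hired, and put $Q^j=\nu_q(E^j)$ and $N^j=\nu_u(E^j)$. Offers increase in $\ell$, so $N^j\le Q^j$ and $R_u^j\le R_q^j$.

Write $\bar R^j=\psi R_q^j+(1-\psi)R_u^j$ and $G=I^m-I^f$. As in Lemma 1, $0\le I^j-\bar R^j\le\rho U$. Firms break even, so $I^j$ is also output per worker, counting $b$ for the unemployed. Label the groups so that $z^m\ge z^f$.

**Step 1: Ordering the groups.** By (2), a signal $\ell$ leads to a hire exactly when
$$\kappa\Big(1-\frac b{w(\ell)}\Big)\ge\int\Big(\frac{w(\ell')}{w(\ell)}-1\Big)^+d\nu_q(\ell')+M\Big(\frac{y_l}{w(\ell)}-1\Big)^+.$$
The left side is nondecreasing in $z$ because $b\ge0$. The right side is nonincreasing because $w(\ell')/w(\ell)$ decreases in $z$ for $\ell'>\ell$. Hence $E^m\supseteq E^f$, and both reservation wages are weakly higher in group $m$. So $G\ge-\rho U$.

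If $\bar R^m=\bar R^f$, then $|G|\le\rho U$. Suppose instead that $\bar R^m>\bar R^f$, which requires $z^m>z^f$. Then $R_u^m>R_u^f$. Indeed, since $w^m>w^f$, equality would require $w^m\le R_u^m$ almost everywhere on $E^m$. That would give $R_q^m=R_u^m=R_u^f\le R_q^f$, a contradiction.

**Step 2: Output.** An unqualified worker who accepts low tech jobs with probability $\alpha$ has average output $(b+\alpha My_l)/(1+N+\alpha M)$. This is nondecreasing in $\alpha$ and nonincreasing in $N$, so by Step 1 it is weakly lower in group $m$.

Let $L_q$ and $L_u$ be the shares of group $f$ that are qualified and unqualified low tech employees, and put $D=(1-y_l)L_q$. Qualified workers contribute at most $\psi$ to $I^m$ and at least $\psi-U-D$ to $I^f$. Therefore
$$G\le D+U.\tag{14}$$
If $D=0$, then $G\le U$. Suppose that $D>0$, so that $R_q^f\le y_l$.

**Step 3: A bound on the strength of the test.** We have $R_u^f<y_l$. Otherwise both reservation wages would equal $y_l$, and $(w^f-y_l)^+$ would have the same positive integral under $\nu_q$ and $\nu_u$. This is impossible for an informative test, since the function is nondecreasing in $\ell$ and strictly increasing where positive.

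Let $x_q$ and $x_u$ be the shares of group $f$ that are qualified and unqualified unemployed. Then $L_u=Mx_u$ and $L_q=\alpha Mx_q$ for some $\alpha\in(0,1]$. The definition of $w^f$ and equation (2) give
$$x_q(1-y_l)Q^m-x_uy_lN^m=\int_{E^m}(w^f-y_l)\,(x_q\,d\nu_q+x_u\,d\nu_u)\le\kappa(x_q+x_u).$$
The inequality holds because every wage above $y_l$ is offered to, and accepted by, both types in group $f$. Multiplying by $\alpha M$,
$$DQ^m\le y_lL_uN^m+\kappa.\tag{15}$$

**Step 4: Two cases.** First suppose that $R_u^m>y_l$. No man works in low tech, so $I^m\le\psi+U$ and $U\ge1/(1+Q^m)$. From (15), $N^m\le Q^m$, and $D\le1$, we get $(D-y_lL_u)(1+Q^m)\le2\kappa$. Hence $D-y_lL_u\le2\kappa U$. Since $I^f\ge\psi-U-D+y_lL_u$, it follows that $G\le4\kappa U$.

Now suppose that $R_u^m\le y_l$. We claim that
$$D(\bar R^m-y_l)\le3\kappa U.\tag{16}$$
This is immediate if $R_q^m\le y_l$. Otherwise qualified men reject low tech jobs, so $\psi\le U(1+Q^m)$. Let $\Pi=R_q^m-R_u^m\le1$. Then $\bar R^m-y_l\le\psi\Pi$, and (2) for unqualified men gives $N^m\Pi\le\kappa$. By (15),
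$$D\psi\Pi\le U(1+N^m+\kappa)\Pi\le3\kappa U,$$
which proves (16).

For women, (2) gives $M(y_l-\bar R^f)\le\kappa$. Since $D\le MU$, we have $D(y_l-\bar R^f)\le\kappa U$. Adding (16) yields $D(\bar R^m-\bar R^f)\le4\kappa U$, so one of the two factors is at most $2\sqrt{\kappa U}$. Using either (14) or $G\le\bar R^m-\bar R^f+\rho U$, we obtain $G\le2\sqrt{\kappa U}+\kappa U$.

In every case $|G|\le\max\{4\kappa U,\;2\sqrt{\kappa U}+\kappa U\}$. This is at most $3\sqrt{\kappa U}$ when $\kappa U\le1/9$. When $\kappa U>1/9$, the bound follows from $|G|\le1$.

**Step 5: Sharpness.** Fix $N>0$ with $N(1-y_l)<\kappa(y_l-b)$, and $c>0$ with $c/(c+N)<y_l$. For large $Q$, let $\psi=c/Q$ and $M=Q^2$. High tech firms are met at rate $Q+1$ and use a pass/fail test, which qualified workers pass at rate $Q$ and unqualified workers at rate $N$.

Let all women work in low tech only. Their break-even wage after a pass tends to $c/(c+N)$, and their reservation wages tend to $y_l$ from below. So they receive no high tech offers, as assumed.

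Let men be hired in high tech exactly after a pass, and let only unqualified men accept low tech jobs. Then $z^m\to c$, so the break-even wage tends to one after a pass and to zero after a fail. By (2), $R_q^m$ tends to one and lies below the wage after a pass. The choice of $N$ gives $R_u^m<y_l$. So this is an equilibrium for large $Q$, with
$$U\sim(1+c)/Q^2,\qquad G=\psi(1-y_l)+O(Q^{-2}).$$
Hence $G/\sqrt U\to c(1-y_l)/\sqrt{1+c}>0$. ∎
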